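\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Hone}{\mathcal{H}^1}
\newcommand{\hex}{\psi_q^{\mathrm{hex}}}

\title{The continuum limit of quasinormed total variation\\ and the threshold for sharp edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the discrete $\mathrm{TV}^q$ model, $q\in(0,1)$, built on the Euclidean norm of forward differences, for $N\times N$ images with intensities in $[0,1]$. As $N\to\infty$ with a regularization weight proportional to $N$, the penalty $\Gamma$-converges to a jump energy with density $|[u]|^q\psi_q(\nu)$. A Huber-type smoothing has the same limit whenever its parameter tends to infinity, however slowly. The norm $\psi_q$ is not rotation invariant for any $q<1$. It equals an explicit hexagonal norm if and only if
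\[
q\le q_*:=2\log_2\frac{1+\sqrt{17}}{4}=0.7140\ldots
\]
The same constant governs the edges of global minimizers. For $q<q_*$, asymptotically the whole penalty is carried by stencils that cross an edge in a single step. For $q>q_*$, this fails at almost every edge point of the limit whose normal has components of opposite signs. We also determine the leading correction to the Euclidean norm as $q\to1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Concave powers of the image gradient are used in reconstruction because they are expected to give sharper edges than total variation. On an $N\times N$ grid, the standard model is
\begin{equation}\label{eq:model}
\min_{0\le u\le1}\ \frac12\|Au-f\|^2+\beta_N\sum_p|(\K u)_p|^q,\qquad q\in(0,1),
\end{equation}
where $A$ is a linear forward operator, $(\K u)_p\in\R^2$ holds the two forward differences at pixel $p$, and $|\cdot|$ is the Euclidean norm. The Euclidean norm is meant to make the penalty independent of orientation. Hinterm\"uller and Wu \cite{HW} solve a smoothed version of this model by a Newton-type method. Merino, Riera and Villac\'is \cite{MRV} solve a Huber-type smoothing of it by a difference-of-convex algorithm, and report edge contrasts close to one on piecewise constant phantoms. In this work we ask which problem \eqref{eq:model} approximates when the grid is refined, and whether its edges are in fact sharp.

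The first question has no evident answer. Hinterm\"uller, Valkonen and Wu \cite{HVW} showed that the relaxation of $\int|\nabla u|^q$ from smooth functions is identically zero, while a relaxation from piecewise constant functions is infinite on all other functions. This degeneracy is one of the reasons given in \cite{MRV} for working on a fixed grid. Concave jump energies can be studied directly in the continuum \cite{AFP,GKKS}, but this does not tell us which of them the discrete model selects. The smoothing raises a further difficulty: in the scaling used below, the error bound of \cite{MRV} for the smoothing parameter $\gamma$ is of order $N\gamma^{-q}$.

On the second question, the theory of Nikolova \cite{Nik} and its isotropic version by Zeng and Wu \cite{ZW} bound the nonzero gradients of a minimizer from below on a fixed grid. Such a bound does not prevent an edge from being spread over several pixels. For $q=1$, it is well known that forward differences charge sharp edges in the two diagonal directions differently \cite{Con}. The limit is nevertheless isotropic, because edges in the expensive direction become blurred; Caillaud and Chambolle \cite{CC} quantified this effect. For $q<1$, blurring has a price of its own. We show that the competition between the two effects has an exact threshold.

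Our tools come from the theory of free discontinuity problems. Discrete-to-continuum limits are known for energies of Mumford--Shah type \cite{Cha,BBC}, and periodic two-valued ferromagnetic systems of finite range have crystalline surface tensions \cite{CK}. We prove the existence of the limit by the usual combination of blow-up \cite{FM} and polyhedral approximation \cite{BCG}. The main difficulty is to compute it. The intensities in \eqref{eq:model} vary continuously, each term couples three pixels, and there is no coarea formula that reduces the problem to binary images. We use a lattice form of the calibration method of Alberti, Bouchitt\'e and Dal Maso \cite{ABD}, and construct calibrations that remain valid exactly up to the threshold.

\subsection{Contributions}

All results concern two-dimensional images with values in $[0,1]$, the weight $\beta_N=\beta N$, and either no smoothing or a smoothing parameter that tends to infinity.

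\begin{itemize}
\item \emph{A nondegenerate limit.} The rescaled penalty $\Gamma$-converges to $\int_{J_u}|[u]|^q\psi_q(\nu_u)\,d\Hone$, where $\psi_q$ is a norm (Theorem~\ref{thm:limit}). Global minimizers converge along subsequences for every convergent discretization of the forward operator (Corollary~\ref{cor:min}). No relation between $\gamma$ and $N$ is needed.

\item \emph{An explicit surface tension and its exact range.} The identity
\begin{equation}\label{eq:hex}
\psi_q(\nu)=\hex(\nu):=\omega\bigl(|\nu_1|+|\nu_2|\bigr)+(1-\omega)|\nu_1-\nu_2|,\qquad \omega:=2^{q/2-1},
\end{equation}
holds for all $\nu$ if and only if $q\le q_*=2\log_2\frac{1+\sqrt{17}}4$ (Theorem~\ref{thm:tension}). For $q=1/2$, the default exponent of \cite{MRV}, one diagonal edge costs $2^{3/4}\approx1.68$ times as much as its mirror image, and refinement does not remove this bias. For every $q<1$, the norm $\psi_q$ has corners.

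\item \emph{A threshold for sharp edges.} For $q<q_*$, global minimizers cross their edges in one step, up to a vanishing share of the penalty. For $q>q_*$, a positive share lies on other stencils along every piece of edge of the limit with $\nu_1\nu_2<0$ (Theorem~\ref{thm:edges}). Of the exponents $1/4$, $1/2$ and $3/4$ tested in \cite{HW,MRV}, the first two are below the threshold and the third is above it.
\end{itemize}

Section~\ref{sec:limit} states the continuum limit, and Section~\ref{sec:smooth} treats the smoothing. Section~\ref{sec:tension} computes the surface tension, Section~\ref{sec:edges} describes the edges, and Section~\ref{sec:concl} discusses conclusions and limitations. The longer proofs are in the appendices.

\subsection{Notation and preliminaries}

Let $\Omega=(0,1)^2$ and $h=1/N$. Pixel $p\in\{0,\dots,N-1\}^2$ is the square $hp+(0,h)^2$, with centre $x_p$. We write $B_h$ for the set of functions with values in $[0,1]$ that are constant on each pixel. The \emph{stencil} of $u$ at $p$ is the triple
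\[
t_p(u):=(u_p,\,u_{p+e_1},\,u_{p+e_2}),
\]
where a neighbour outside the grid is replaced by $u_p$. For $t=(t_0,t_1,t_2)\in\R^3$ we put $z(t):=(t_1-t_0,\,t_2-t_0)$, so that $(\K u)_p=z(t_p(u))$. The same notation is used for functions on $\Z^2$. Clipping the values of $u$ to an interval does not increase $|(\K u)_p|$.

For functions of bounded variation we follow \cite{AFP}. The jump set of $u$ is $J_u$, the traces on it are $u^+>u^-$, the jump is $[u]=u^+-u^-$, and the normal $\nu_u$ points to the side of $u^+$. Our limit space is
\[
\mathcal P_q:=\Bigl\{u\in SBV(\Omega):\ 0\le u\le1,\ \nabla u=0\text{ a.e.},\ \int_{J_u}[u]^q\,d\Hone<\infty\Bigr\}.
\]
A function is \emph{polygonal} if it takes finitely many values and its jump set is a finite union of segments. Besides the basic structure theory of $BV$, we use two known results.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} A sequence in $\mathcal P_q$ on which $\int_{J_u}[u]^q\,d\Hone$ is bounded has a subsequence that converges in $L^1(\Omega)$ to an element of $\mathcal P_q$ \cite[Theorems 4.7 and 4.8]{AFP}.
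\item\label{P2} A function in $BV(\Omega)$ with finitely many values is the $L^1$ limit of polygonal functions with the same set of values, along which every surface energy with a density continuous in the normal converges \cite{BCG}.
\end{enumerate}
The letter $C$ denotes a constant that may change from line to line.

\section{The rescaled problem and its limit}\label{sec:limit}

For $\gamma\ge1$, the smoothing used in \cite{MRV} is
\[
\varphi_\gamma(s):=\begin{cases}q^q\gamma^{1-q}s,&0\le s\le1/\gamma,\\[2pt]\bigl(s-\frac{1-q}{\gamma}\bigr)^q,&s>1/\gamma,\end{cases}
\]
and we set $\varphi_\infty(s):=s^q$. Since $q^q>1/2$, and $s-(1-q)/\gamma\ge qs$ for $s\ge1/\gamma$, we have
\begin{equation}\label{eq:phi}
\tfrac12\min\{\gamma^{1-q}s,\ s^q\}\le\varphi_\gamma(s)\le s^q .
\end{equation}
For $u\in B_h$ and $U\subset\Omega$, define
\[
R_h^\gamma(u;U):=h\sum_{x_p\in U}\varphi_\gamma\bigl(|(\K u)_p|\bigr).
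\]
We omit $U$ when $U=\Omega$, and put $R_h^\gamma=+\infty$ outside $B_h$. Multiplying \eqref{eq:model} by $h^2$ turns the sum of squared residuals into a Riemann sum and, for $\beta_N=\beta N$, turns the penalty into $\beta R_h^\infty$.

The limit is determined by the cost of a straight edge. For a unit vector $\nu$, let $\chi_\nu$ be the indicator function of $\{x:x\cdot\nu>0\}$. Let $\D_T$ be the open disc of diameter $T$ centred at the origin. For $u:\Z^2\to[0,1]$, write
\[
E(u;T):=\sum_{p\in\D_T\cap\Z^2}|(\K u)_p|^q .
\]
The \emph{surface tension} is
\begin{equation}\label{eq:cell}
\psi_q(\nu):=\inf\Bigl\{\liminf_{k\to\infty}\frac{E(u^k;T_k)}{T_k}:\ T_k\to\infty,\ \ \frac1{T_k^2}\sum_{p\in\D_{T_k}\cap\Z^2}|u^k_p-\chi_\nu(p)|\to0\Bigr\},
\end{equation}
extended to $\R^2$ by positive homogeneity of degree one. It is finite because $u^k=\chi_\nu$ is admissible, and the substitution $u\mapsto1-u$ shows that it is even. The following lemma allows us to prescribe boundary values in \eqref{eq:cell}.

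\begin{lemma}\label{lem:cut}
For every unit vector $\nu$ and every $\varepsilon>0$, there are $T\ge1/\varepsilon$ and $v:\Z^2\to[0,1]$ such that $v=\chi_\nu$ outside $\D_{T-4}$ and $E(v;T)\le(\psi_q(\nu)+\varepsilon)T$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

For $u\in\mathcal P_q$ and a Borel set $U\subset\Omega$, put
\[
R(u;U):=\int_{J_u\cap U}[u]^q\,\psi_q(\nu_u)\,d\Hone,\qquad R(u):=R(u;\Omega),
\]
and let $R=+\infty$ outside $\mathcal P_q$.

\begin{theorem}\label{thm:limit}
Let $q\in(0,1)$, let $\gamma_h\in[1,\infty]$ tend to infinity as $h\to0$, and write $R_h:=R_h^{\gamma_h}$. Then $\psi_q$ is a norm, and $R_h$ $\Gamma$-converges to $R$ in $L^1(\Omega)$. More precisely:
\begin{enumerate}[label=(\roman*)]
\item if $\sup_hR_h(u_h)<\infty$, a subsequence of $(u_h)$ converges in $L^1(\Omega)$ to an element of $\mathcal P_q$;
\item if moreover $u_h\to u$, then $\liminf_hR_h(u_h;U)\ge R(u;U)$ for every open $U\subset\Omega$;
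\item for every $u\in\mathcal P_q$, there are $u_h\in B_h$ with $u_h\to u$ and $R_h(u_h)\to R(u)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

The Riemann sum of $|\nabla u|^q$ is $h^{1-q}R_h^\infty$. By (iii) and the density of polygonal functions, its $\Gamma$-limit vanishes on all images, in agreement with \cite{HVW}. The limit becomes nontrivial once the factor $h^{1-q}$ is removed.

\begin{corollary}\label{cor:min}
Let $R_h$ be as in Theorem~\ref{thm:limit} and $\beta>0$. Let $A_h$ and $A$ be bounded linear operators from $L^2(\Omega)$ to a Hilbert space $Y$, such that $A_hu_h\to Au$ whenever $u_h\to u$ in $L^2(\Omega)$. Let $f_h\rightharpoonup f$ weakly in $Y$, and put
\[
J_h(u):=\tfrac12\|A_hu-f_h\|^2+\beta R_h(u),\qquad J(u):=\tfrac12\|Au-f\|^2+\beta R(u).
\]
If $J_h(u_h)-\min J_h\to0$, then $(u_h)$ is relatively compact in $L^2(\Omega)$. Along every convergent subsequence, the limit $u$ minimizes $J$ and $R_h(u_h)\to R(u)$.
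\end{corollary}

\begin{proof}
The sequence $(f_h)$ is bounded, so comparison with $u=0$ bounds $R_h(u_h)$. Compactness follows from (i), because $L^1$ and $L^2$ convergence agree for functions with values in $[0,1]$. After subtracting the constant $\frac12\|f_h\|^2$, the fidelity term is $\frac12\|A_hu\|^2-\langle A_hu,f_h\rangle$, and it converges along every convergent sequence of images. Comparing $u_h$ with the sequence given by (iii) for any $v\in\mathcal P_q$ and using (ii), we obtain $J(u)\le J(v)$. The choice $v=u$ gives $\limsup R_h(u_h)\le R(u)$.
\end{proof}

The assumption on $A_h$ holds for the identity, for convolution with a fixed integrable kernel, for restriction to a fixed region and for the X-ray transform in finitely many directions, each followed by averaging over cells of vanishing size. Weak convergence of the data allows oscillating noise whose norm does not tend to zero.

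\section{Removing the smoothing}\label{sec:smooth}

For fixed $\gamma$, the energies $R_h^\gamma$ and $R_h^\infty$ are not close. On a linear ramp, the first stays bounded as $h\to0$ and the second grows like $h^{q-1}$. They become close after the intensities are rounded. We use the standard device of a randomly shifted quantization,
\[
Q_{\Delta,\tau}(s):=\Delta\lfloor s/\Delta+\tau\rfloor,\qquad \tau\text{ uniform in }[0,1).
\]
It moves each value by less than $\Delta$, changes each difference by less than $\Delta$, and satisfies
\begin{equation}\label{eq:quant}
\mathbb E\,|Q_{\Delta,\tau}(s)-Q_{\Delta,\tau}(s')|=|s-s'|,\qquad
\mathbb P\bigl(Q_{\Delta,\tau}(s)\ne Q_{\Delta,\tau}(s')\bigr)\le|s-s'|/\Delta .
\end{equation}

\begin{lemma}\label{lem:round}
For every $\varepsilon\in(0,1)$, there is $\gamma_0=\gamma_0(\varepsilon,q)$ with the following property. For all $h$, all $\gamma\in[\gamma_0,\infty]$, all $u\in B_h$ and all $U\subset\Omega$, there is $v\in B_h$ with
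\[
\|v-u\|_\infty\le\varepsilon,\qquad R_h^\infty(v;U)\le(1+\varepsilon)R_h^\gamma(u;U).
\]
\end{lemma}

\begin{proof}
Let $\Lambda:=\max\{8^{1/(1-q)},6/\varepsilon\}$, $k:=\lceil16/\varepsilon\rceil$ and $\gamma_0:=\Lambda^{2k}/\varepsilon$. Put $\Delta_j:=\varepsilon\Lambda^{-2j}$ for $0\le j<k$. The intervals $(\Delta_j/\Lambda,\Lambda\Delta_j)$ are disjoint. Hence, for some $\Delta=\Delta_j$, the pixels with $|(\K u)_p|\in(\Delta/\Lambda,\Lambda\Delta)$ carry at most a fraction $1/k$ of $R_h^\gamma(u;U)$. Note that $\Delta\ge\Lambda/\gamma$.

Fix a pixel, write $s=|(\K u)_p|$, and let $e$ be the expectation of $|(\K Q_{\Delta,\tau}(u))_p|^q$. By \eqref{eq:quant},
\[
e\le\min\{1,\sqrt2\,s/\Delta\}\,(s+\sqrt2\,\Delta)^q .
\]
We compare $e$ with $\varphi_\gamma(s)$ by means of \eqref{eq:phi}.
\begin{itemize}
\item If $s\le\Delta/\Lambda$, then $e\le4s\Delta^{q-1}\le4\Lambda^{q-1}\min\{\gamma^{1-q}s,s^q\}\le\varphi_\gamma(s)$.
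\item If $\Delta/\Lambda<s<\Lambda\Delta$, then $s\ge1/\gamma$ and $e\le4s^q\le8\varphi_\gamma(s)$.
\item If $s\ge\Lambda\Delta$, then $e\le(1+2/\Lambda)s^q$ and $\varphi_\gamma(s)\ge(1-\Lambda^{-2})s^q$, so $e\le(1+3/\Lambda)\varphi_\gamma(s)$.
\end{itemize}
The expectation of the quantized energy is therefore at most $(1+3/\Lambda+8/k)R_h^\gamma(u;U)$, and $3/\Lambda+8/k\le\varepsilon$. We choose a $\tau$ that attains this bound and clip the quantized image to $[0,1]$.
\end{proof}

\section{The surface tension}\label{sec:tension}

We first compute the cost of a sharp edge. On triples with values in $\{0,1\}$,
\[
|z(t)|^q=\omega\bigl(|t_1-t_0|+|t_2-t_0|\bigr)+(1-\omega)|t_1-t_2| .
\]
For $e\in\{e_1,e_2,e_1-e_2\}$, the line $x\cdot\nu=0$ separates the endpoints of $|\nu\cdot e|T+O(1)$ lattice segments with direction $e$ in $\D_T$. Consequently,
\begin{equation}\label{eq:count}
E(\chi_\nu;T)=T\,\hex(\nu)+O(1),\qquad\sum_{p\in\D_T\cap\Z^2}(\K\chi_\nu)_p=T\nu+O(1).
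\end{equation}
In particular, $\psi_q\le\hex$. With $c:=2^{q/2}-1$, the norm $\hex$ is the support function of a hexagon:
\begin{equation}\label{eq:vert}
\hex(\nu)=\max\bigl\{\zeta\cdot\nu:\ \zeta\in\{\pm(1,-1),\ \pm(1,c),\ \pm(c,1)\}\bigr\}.
\end{equation}

To obtain lower bounds, we estimate the energy of each stencil by a telescoping expression. For a pair $g=(g_1,g_2)$ of continuous functions on $[0,1]$, put
\[
G_g(t):=g_1(t_1)-g_1(t_0)+g_2(t_2)-g_2(t_0).
\]
We call $g$ a \emph{calibration} with \emph{flux} $\zeta:=g(1)-g(0)$ if $G_g(t)\le|z(t)|^q$ for all $t\in[0,1]^3$.

\begin{lemma}\label{lem:flux}
If there is a calibration with flux $\zeta$, then $\psi_q(\nu)\ge\zeta\cdot\nu$ for all $\nu$.
\end{lemma}

\begin{proof}
Let $|\nu|=1$, and take $T$ and $v$ from Lemma~\ref{lem:cut}. The functions $g_i(v)-g_i(\chi_\nu)$ vanish outside $\D_{T-4}$, so their forward differences sum to zero over $\D_T$. By \eqref{eq:count},
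\[
E(v;T)\ge\sum_{p\in\D_T\cap\Z^2}G_g(t_p(v))=\sum_{p\in\D_T\cap\Z^2}G_g(t_p(\chi_\nu))=T\,\zeta\cdot\nu+O(1).
\]
We divide by $T$ and let $\varepsilon\to0$.
\end{proof}

Exchanging $g_1$ and $g_2$ exchanges the components of the flux, and replacing $g(s)$ by $g(1-s)$ reverses its sign. Two calibrations are therefore enough to reach all six vertices in \eqref{eq:vert}. The threshold $q_*$ enters through the first of them. Observe that $y:=2^{q_*/2}=(1+\sqrt{17})/4$ is the positive root of
\begin{equation}\label{eq:root}
2y^2=y+2 .
\end{equation}

\begin{lemma}\label{lem:calib}
Extend the following functions by constants outside $[0,1]$:
\begin{enumerate}[label=(\alph*)]
\item $g_1(s)=s^{q_*}$ and $g_2(s)=(1-s)^{q_*}$, for $q\le q_*$;
\item $g_1(s)=s$ and $g_2(s)=c_0s^2$, with $c_0:=\min\{c,1-q\}$, for any $q\in(0,1)$.
\end{enumerate}
In both cases, $G_g(t)\le|z(t)|^q$ for all $t\in\R^3$. If $q<q_*$, equality implies $z(t)=0$ or $t\in\{0,1\}^3$. For $q\le q_*$, the fluxes are $(1,-1)$ and $(1,c)$.
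\end{lemma}

\begin{proof}
Let $(s,s_1,s_2)$ be the triple $t$ clipped to $[0,1]$.

\emph{(a)} Write $r=q_*$. We begin with the scalar inequality
\begin{equation}\label{eq:scalar}
x^r+(1-x)^r+\bigl(x^2+(1-x)^2\bigr)^{r/2}\ge2,\qquad0\le x\le1 .
\end{equation}
With $\xi=2x-1$, the left-hand side multiplied by $2^r$ equals
\[
(1+\xi)^r+(1-\xi)^r+y\,(1+\xi^2)^{r/2}=2\sum_{k\ge0}\binom r{2k}\xi^{2k}+y\,(1+\xi^2)^{r/2}.
\]
All binomial coefficients with $k\ge1$ are negative, so this is a concave function of $\xi^2\in[0,1]$. Its values at the endpoints are $2+y$ and $2y^2$. By \eqref{eq:root}, both equal $2^{r+1}$, which proves \eqref{eq:scalar}.

Put $a=(s_1-s)_+\le1-s$ and $b=(s-s_2)_+\le s$. Since $g_1$ increases and $g_2$ decreases, $G_g(t)$ is at most the left-hand side of
\begin{equation}\label{eq:ab}
(s+a)^r-s^r+(1-s+b)^r-(1-s)^r\le(a^2+b^2)^{r/2}.
\end{equation}
We prove \eqref{eq:ab} for all $a\in[0,1-s]$ and $b\in[0,s]$. It is immediate if $s\in\{0,1\}$ or $a=b=0$. Otherwise, replace $(a,b)$ by $(\lambda a,\lambda b)$ and divide by $\lambda^r$. The right-hand side does not change. The left-hand side is nondecreasing in $\lambda$, because $x\mapsto(x+a)^r-x^r$ and $x\mapsto(x+b)^r-x^r$ are nonincreasing. We may therefore assume that $a=1-s$ or $b=s$, and by symmetry that $a=1-s$. Now write $a=\lambda x$ and $b=\lambda(1-x)$, where $\lambda=a+b\le1$. Then \eqref{eq:ab} reads
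\[
\lambda^r\Bigl[\bigl(x^2+(1-x)^2\bigr)^{r/2}+x^r-1\Bigr]+(1-\lambda x)^r-1\ge0 .
\]
The bracket is at least $(1-x)^r+x^r-1\ge0$, so the left-hand side is concave in $\lambda\in[0,1]$. It vanishes at $\lambda=0$, and it is nonnegative at $\lambda=1$ by \eqref{eq:scalar}. This proves \eqref{eq:ab}.

The number $\ell:=(a^2+b^2)^{1/2}$ satisfies $\ell\le a+b\le1$ and $\ell\le|z(t)|$. Hence
\[
G_g(t)\le\ell^r\le\ell^q\le|z(t)|^q .
\]
If $q<r$ and equality holds, then $|z(t)|=\ell\in\{0,1\}$. In the case $\ell=1$, the pair $(a,b)$ is $(1,0)$ or $(0,1)$, and $|z(t)|=1$ forces $t=(0,1,0)$ or $t=(1,1,0)$.

\emph{(b)} Put $a=(s_1-s)_+$, $b=(s_2-s)_+$ and $m=\max\{a,b\}\le1-s$. If $m=0$, then $G_g(t)\le0$ and the claims follow. Otherwise, write $(a,b)=m(x_1,x_2)$, so that $\max\{x_1,x_2\}=1$. Using $s\le1-m$, we find
\begin{align*}
G_g(t)\le a+c_0b(2s+b)&\le m\bigl[x_1+c_0x_2^2+c_0(1-m)(2x_2-x_2^2)\bigr]\\
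&\le m\bigl[x_1+cx_2^2+(1-q)(1-m)\bigr].
\end{align*}
Let $n:=(x_1^2+x_2^2)^{q/2}\ge1$. We claim that $x_1+cx_2^2\le n$, with equality only at $(1,0)$ and $(1,1)$. By strict concavity, $(1+x^2)^{q/2}\ge1+cx^2$ on $[0,1]$, with equality only at the endpoints. This settles the case $x_1=1$. If $x_2=1$ and $x_1<1$, then $n\ge1+cx_1^2>x_1+c$, because $c(1+x_1)<1$.

Strict convexity gives $1+(1-q)(1-m)\le m^{q-1}$, with equality only at $m=1$. Therefore,
\[
G_g(t)\le mn\bigl[1+(1-q)(1-m)\bigr]\le m^qn=(a^2+b^2)^{q/2}\le|z(t)|^q .
\]
Equality requires $(a,b)\in\{(1,0),(1,1)\}$ and $|z(t)|=|(a,b)|$, which forces $t=(0,1,0)$ or $t=(0,1,1)$.

Finally, for $q\le q_*$ we have $c\le y-1<0.281<0.285<1-q_*\le1-q$, so $c_0=c$.
\end{proof}

We can now describe the surface tension.

\begin{theorem}\label{thm:tension}
Let $q\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item We have $2^{(q-1)/2}|\nu|\le\psi_q(\nu)\le\hex(\nu)$, with $\psi_q(1,0)=\psi_q(0,1)=1$ and $\psi_q(1,1)=2^{q/2}$. The norm $\psi_q$ is not differentiable at $(1,0)$ and $(0,1)$.
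\item If $q\le q_*$, then $\psi_q=\hex$.
\item If $q>q_*$, then $\psi_q(\nu)<\hex(\nu)$ whenever $\nu_1\nu_2<0$.
\item Let $\epsilon:=1-q$. If $|\nu|=1$ and $\sigma:=|\nu_1\nu_2(\nu_1-\nu_2)|>0$, then
\[
\epsilon(\ln\sigma-7)\le\ln\psi_q(\nu)-\frac\epsilon2\ln\frac1\epsilon\le C\epsilon ,
\]
where $C$ is an absolute constant. The upper bound holds for every unit vector $\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} On $[0,1]^3$ we have $|z(t)|\le\sqrt2$. Hence $g(s)=s\zeta$ is a calibration whenever $|\zeta|\le2^{(q-1)/2}$, and Lemma~\ref{lem:flux} gives the lower bound. The two bounds agree at $(1,1)$. The pair $(s,0)$ is a calibration with flux $(1,0)$, and Lemma~\ref{lem:calib}(b) provides one with flux $(1,c_0)$. Thus $\psi_q(1,x)\ge\max\{1,1+c_0x\}$, with equality at $x=0$. Since $c_0>0$, there is a corner at $(1,0)$. The statements at $(0,1)$ follow by symmetry.

\emph{(ii)} Lemmas~\ref{lem:flux} and~\ref{lem:calib} give $\psi_q(\nu)\ge\zeta\cdot\nu$ for all six vertices in \eqref{eq:vert}.

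\emph{(iii)} Let $u_p$ be $0$, $\frac12$ or $1$ according as $p_1-p_2$ is negative, zero or positive. The nonconstant stencils are $(0,\frac12,0)$, $(\frac12,1,0)$ and $(1,1,\frac12)$, and each occurs $T/\sqrt2+O(1)$ times in $\D_T$. Therefore,
\[
\psi_q(1,-1)\le2^{1-q}+2^{-q/2}.
\]
The right-hand side decreases strictly with $q$ and equals $2$ at $q=q_*$, by \eqref{eq:root}. For $q>q_*$ and $a\ge b>0$, the triangle inequality now gives
\[
\psi_q(a,-b)\le(a-b)\,\psi_q(1,0)+b\,\psi_q(1,-1)<a+b=\hex(a,-b).
\]
The other cases follow by symmetry.

\emph{(iv)} See Appendix~\ref{app:one}.
\end{proof}

By (i) and (iv), $\psi_q$ converges uniformly on the unit circle to the Euclidean norm as $q\to1$. The excess is $\frac12(1-q)\ln\frac1{1-q}$ to leading order in every direction except the two axes and one diagonal, where $\psi_q$ does not exceed the Euclidean norm. For $q\le q_*$, the explicit formula also shows how to reduce the bias.

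\begin{corollary}\label{cor:sym}
Let $q\le q_*$ and $\gamma_h\to\infty$. The average of the four penalties $R_h^{\gamma_h}$ obtained with the stencil directions $(\pm e_1,\pm e_2)$ $\Gamma$-converges to the functional $R$ with $\psi_q$ replaced by
\[
\omega\bigl(|\nu_1|+|\nu_2|\bigr)+\tfrac{1-\omega}2\bigl(|\nu_1-\nu_2|+|\nu_1+\nu_2|\bigr).
\]
\end{corollary}

\begin{proof}
The four lower bounds follow from Theorems~\ref{thm:limit} and~\ref{thm:tension}(ii) by reflection, and they can be added. For a polygonal function, sampling at the pixel centres attains all four at once, by the count in \eqref{eq:count}. Step~4 in the proof of Theorem~\ref{thm:limit} extends the upper bound to $\mathcal P_q$.
\end{proof}

For $q=1/2$, the ratio between the largest and the smallest cost of a unit edge is $2^{3/4}\approx1.68$ for forward differences. For the averaged penalty it is $\sqrt{1+\omega^2}\approx1.16$.

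\section{Sharp and blurred edges}\label{sec:edges}

Convergence in $L^1$ does not distinguish an edge crossed in one step from an edge spread over several pixels. To see the difference, we record which stencils carry the penalty. Let $\gamma_h\to\infty$, and let $u_h\in B_h$ satisfy
\begin{equation}\label{eq:rec}
u_h\to u\ \text{ in }L^1(\Omega),\qquad R_h^{\gamma_h}(u_h)\to R(u)<\infty .
\end{equation}
By Corollary~\ref{cor:min}, this holds along every convergent sequence of global minimizers or almost minimizers. On $\overline\Omega\times[0,1]^3$, define
\[
m_h:=h\sum_p\varphi_{\gamma_h}\bigl(|(\K u_h)_p|\bigr)\,\delta_{(x_p,\,t_p(u_h))},
\]
and let $m$ be any weak$^*$ limit point. By Theorem~\ref{thm:limit}(ii), the first marginal of $m$ dominates the measure $R(u;\cdot)$. By \eqref{eq:rec}, the two have the same mass, so they coincide. We can therefore disintegrate $m$ into probability measures $m_x$ on $[0,1]^3$, defined for $\Hone$-a.e.\ $x\in J_u$. The measure $m_x$ describes the stencils that form the edge at $x$.

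We call a triple $t$ \emph{sharp at $x$} if $\{t_0,t_1,t_2\}=\{u^-(x),u^+(x)\}$. Such a stencil carries the full contrast of the limit edge and contains no intermediate intensity.

\begin{theorem}\label{thm:edges}
Assume \eqref{eq:rec}.
\begin{enumerate}[label=(\roman*)]
\item If $q<q_*$, then $m_x$ is concentrated on the sharp triples for $\Hone$-a.e.\ $x\in J_u$.
\item If $q>q_*$, then $m_x$ gives positive mass to the triples that are not sharp, for $\Hone$-a.e.\ $x\in J_u$ whose normal $\nu=\nu_u(x)$ satisfies $\nu_1\nu_2<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{A flux identity.} Let $g_1,g_2\in C^1([0,1])$ and $\eta\in C_c^1(\Omega)$. Summation by parts and the chain rule in $BV$ give
\begin{align*}
\lim_{h\to0}\,h\sum_p\eta(x_p)\,G_g(t_p(u_h))&=-\sum_{i=1}^2\int_\Omega g_i(u)\,\partial_i\eta\,dx\\
&=\int_{J_u}\eta\,\bigl(g(u^+)-g(u^-)\bigr)\cdot\nu_u\,d\Hone ,
\end{align*}
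since $Du$ has only a jump part.

Set $\Theta_g(t):=G_g(t)/|z(t)|^q$, and $\Theta_g(t):=0$ if $z(t)=0$. This function is continuous, because $|G_g|\le C|z|$. With the same convention at $z=0$, the quotients $G_g/\varphi_{\gamma_h}(|z|)$ converge uniformly to $\Theta_g$. Indeed, the convergence is uniform on $\{|z|\ge\delta\}$, and on $\{|z|<\delta\}$ both functions are bounded by $C(\delta^{1-q}+\gamma_h^{q-1})$, by \eqref{eq:phi}. The limit above therefore equals $\int\eta(x)\Theta_g(t)\,dm(x,t)$. Since $\eta$ is arbitrary, for $\Hone$-a.e.\ $x\in J_u$ we have
\begin{equation}\label{eq:id}
[u]^q\,\psi_q(\nu_u)\int\Theta_g\,dm_x=\bigl(g(u^+)-g(u^-)\bigr)\cdot\nu_u .
\end{equation}

Both sides of \eqref{eq:id} are linear in $g$ and bounded by a multiple of its $q$-H\"older seminorm. By using a countable dense family in $C^1$, we can choose the exceptional set independently of $g$. Mollifications of an $r$-H\"older function converge in the $q$-H\"older seminorm when $r>q$, so \eqref{eq:id} extends to all such $g$. We fix $x$ outside the exceptional set; the pair $g$ may now depend on $x$.

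\emph{(i)} Choose a vertex $\zeta$ in \eqref{eq:vert} with $\zeta\cdot\nu_u=\hex(\nu_u)=\psi_q(\nu_u)$. Let $\tilde g$ be the calibration with flux $\zeta$ obtained from Lemma~\ref{lem:calib} and the two symmetries, and set
\[
g(s):=[u]^q\,\tilde g\Bigl(\frac{s-u^-}{[u]}\Bigr).
\]
This pair is $q_*$-H\"older and $q_*>q$, so \eqref{eq:id} gives $\int\Theta_g\,dm_x=1$. By Lemma~\ref{lem:calib} and homogeneity, $\Theta_g\le1$, with equality only on triples that are sharp at $x$. Hence $m_x$ is concentrated on them.

\emph{(ii)} Suppose that $m_x$ is concentrated on the sharp triples. For a vertex $\zeta$ in \eqref{eq:vert}, take $g(s)=[u]^{q-1}s\,\zeta$. If $t$ is sharp, then $e:=z(t)/[u]$ belongs to $\{\pm e_1,\pm e_2,\pm(1,1)\}$, and $\zeta\cdot e\le\hex(e)=|e|^q$. Thus $\Theta_g\le1$ on the sharp triples, and \eqref{eq:id} gives $\psi_q(\nu_u)\ge\zeta\cdot\nu_u$. Maximizing over $\zeta$, we obtain $\psi_q(\nu_u)\ge\hex(\nu_u)$. By Theorem~\ref{thm:tension}(iii), this is impossible when $\nu_1\nu_2<0$.
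\end{proof}

\section{Conclusions and limitations}\label{sec:concl}

With a weight proportional to the number of pixels per side, the discrete $\mathrm{TV}^q$ model has a continuum limit that is a well-posed problem for pure jump images. The smoothing of \cite{MRV} does not alter this limit as long as its parameter tends to infinity. The limit keeps a trace of the grid for every $q<1$. Below $q_*$, the edges are asymptotically sharp and their cost is an explicit hexagonal norm. Above $q_*$, edges with $\nu_1\nu_2<0$ lower their cost by using stencils that are not sharp, and isotropy is recovered only as $q\to1$. Thus concavity alone does not guarantee sharp edges, and in the range where it does, the price is a fixed orientation bias.

The results have several limitations. They concern global minimizers and almost minimizers, and say nothing about the critical points computed by difference-of-convex or reweighting algorithms. They are asymptotic in $N$, without a rate, and we have not identified the limit for a fixed value of $\gamma$. For $q>q_*$, we have no closed formula for $\psi_q$ in general directions, and Theorem~\ref{thm:edges} leaves out the value $q=q_*$. Finally, $q_*$ belongs to forward differences in two dimensions. Other stencils, and three-dimensional images, may have different thresholds.

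\appendix

\section{Proofs for the continuum limit}\label{app:limit}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Choose an admissible sequence in \eqref{eq:cell} with $\lim_kE(u^k;T_k)/T_k\le\psi_q(\nu)+\varepsilon/2$, and write $T=T_k$. Fix $\delta\in(0,1/2)$. For $S\in[(1-\delta)T,T-4]$, let $v^S$ equal $u^k$ in $\D_S$ and $\chi_\nu$ elsewhere.

A stencil contained in $\D_S$ has the same cost as for $u^k$. For any other stencil we use
\[
|(\K v^S)_p|^q\le|(\K\chi_\nu)_p|^q+|(\K(v^S-\chi_\nu))_p|^q .
\]
Its base point lies outside $\D_{S-2}$, and its points in $\D_S$ lie outside $\D_{S-4}$. Hence
\[
E(v^S;T)\le E(u^k;T)+C(\delta T+1)+C\sum_{p\in(\D_S\setminus\D_{S-4})\cap\Z^2}|u^k_p-\chi_\nu(p)|^q .
\]
For $\delta T\ge8$, the average of the last sum over $S$ is at most
\[
\frac C{\delta T}\sum_{p\in\D_T\cap\Z^2}|u_p^k-\chi_\nu(p)|^q .
\]
By H\"older's inequality and admissibility, this is $o(T)$ as $k\to\infty$. It suffices to choose $\delta$ small, then $k$ large, and then an $S$ for which the sum does not exceed its average.
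\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $R'$ and $R''$ denote the lower and upper $\Gamma$-limits of $R_h$. Both are lower semicontinuous in $L^1(\Omega)$. Until $\psi_q$ is shown to be continuous in Step~3, we evaluate $R$ only on polygonal functions.

\emph{Step 1: compactness and the lower bound.} Let $\sup_hR_h(u_h)<\infty$ and let $U\subset\Omega$ be open. Since $\gamma_h\to\infty$, Lemma~\ref{lem:round} gives $v_h\in B_h$ with
\[
\|v_h-u_h\|_\infty\to0,\qquad R_h^\infty(v_h;U)\le R_h(u_h;U)+o(1).
\]
For $U=\Omega$, we have $v_h\in\mathcal P_q$ and $\int_{J_{v_h}}[v_h]^q\,d\Hone\le2R_h^\infty(v_h)$. Thus \ref{P1} proves (i).

Now let $u_h\to u$, so that $u\in\mathcal P_q$, and let $U$ be arbitrary. Pass to a subsequence that attains $\liminf_hR_h(u_h;U)$ and along which
\[
\mu_h:=h\sum_{x_p\in U}|(\K v_h)_p|^q\,\delta_{x_p}
\]
converges weakly$^*$ to a measure $\mu$. Then $\mu(U)\le\liminf_hR_h(u_h;U)$. Write $B_\rho(x)$ for the closed disc of radius $\rho$ centred at $x$. For $\Hone$-a.e.\ $x\in J_u\cap U$, we have $|Du|(B_\rho(x))/(2\rho)\to[u](x)$ as $\rho\to0$. By the Besicovitch differentiation theorem, the density of the absolutely continuous part of $\mu$ with respect to $\Hone$ on $J_u$ is therefore
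\[
d(x)=\lim_{\rho\to0}\frac{\mu(B_\rho(x))}{2\rho}.
\]

Fix such a point $x$ and radii $\rho_k\to0$. Choose $h_k\le\rho_k/k$ so small that
\[
\mu_{h_k}(B_{\rho_k}(x))\le\mu(B_{\rho_k}(x))+\rho_k/k,\qquad\|v_{h_k}-u\|_{L^1}\le\rho_k^2/k .
\]
Let $p_k$ be a pixel whose closure contains $x$, and put $T_k=2\rho_k/h_k-2$. Let $u^k_p$ be the value
\[
\frac{(v_{h_k})_{p_k+p}-u^-(x)}{[u](x)}
\]
clipped to $[0,1]$, and extend $u^k$ arbitrarily outside the grid. Since $x$ is an approximate jump point, this sequence is admissible in \eqref{eq:cell} for $\nu=\nu_u(x)$. Moreover,
\[
h_k\,[u](x)^q\,E(u^k;T_k)\le\mu_{h_k}(B_{\rho_k}(x)).
\]
We divide by $2\rho_k$ and let $k\to\infty$ to obtain $d(x)\ge[u](x)^q\psi_q(\nu_u(x))$. Integration gives (ii), at first for polygonal $u$ and, after Step~3, for every $u$.

\emph{Step 2: the upper bound for polygonal functions.} Let $u$ be polygonal. Subdivide its jump set into segments that meet only at their endpoints, so that the traces $u^\pm$ and the normal $\nu$ are constant on each segment. Fix $\varepsilon\in(0,1)$. For each segment, take $T$ and $v$ from Lemma~\ref{lem:cut}.

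Mark points on the segment at spacing $(T+2)h$, and move each to a nearest pixel centre $x_{p_j}$. Keep only the centres at distance at least $(T_{\max}+6)h$ from $\partial\Omega$ and from the other segments, where $T_{\max}$ is the largest of the values $T$. The discs $p_j+\D_T$, over all segments, are then disjoint. The discarded points occupy a length $O(T_{\max}h)$, with a constant that depends on $u$. Define
\[
(u_h)_p:=u^-+[u]\,v_{p-p_j}\quad\text{for }p\in p_j+\D_T ,
\]
and let $u_h$ be $u$ sampled at the pixel centres elsewhere, using either trace on the jump set. Then $u_h\to u$ in $L^1(\Omega)$.

The stencils contained in one disc cost at most $[u]^q(\psi_q(\nu)+\varepsilon)T$ in total. Near the boundary of that disc and in the gap to the next one, $u_h$ takes the values $u^\pm$ on the two sides of the segment, except within one pixel of it. Hence these regions contain at most $C$ nonconstant stencils per disc. The discarded parts contain $O(T_{\max})$ more. A segment of length $L$ carries at most $L/(Th)+1$ discs, and $T\ge1/\varepsilon$. Since $\varphi_\gamma(s)\le s^q$, we conclude that
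\[
\limsup_{h\to0}R_h(u_h)\le R(u)+C\varepsilon\,\Hone(J_u).
\]
Thus $R''(u)\le R(u)$.

\emph{Step 3: $\psi_q$ is a norm.} Let $\xi$ and $\xi'$ be linearly independent. Take a polygon $F$ compactly contained in $\Omega$ with a side normal to $\xi+\xi'$. Replace an interior piece of that side, of length $\varrho|\xi+\xi'|$, by $k$ teeth whose sides are normal to $\xi$ and $\xi'$ and have lengths $\varrho|\xi|/k$ and $\varrho|\xi'|/k$. Call the resulting polygon $F_k$. By Steps 1 and 2 and the lower semicontinuity of $R''$,
\[
R(1_F)\le R'(1_F)\le R''(1_F)\le\liminf_kR''(1_{F_k})\le\liminf_kR(1_{F_k}).
\]
This is the inequality $\psi_q(\xi+\xi')\le\psi_q(\xi)+\psi_q(\xi')$. The function $\psi_q$ is also finite, even and positively homogeneous. It is positive away from the origin by Lemma~\ref{lem:flux}, applied to $g(s)=s\zeta$ with $|\zeta|=2^{(q-1)/2}$; that lemma depends only on Lemma~\ref{lem:cut}. Hence $\psi_q$ is a norm.

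\emph{Step 4: the general upper bound.} By \ref{P2}, Step~2 and lower semicontinuity, $R''\le R$ on the functions of $\mathcal P_q$ with finitely many values. Let $u\in\mathcal P_q$ and $\Delta>0$. The coarea formula gives
\[
\int_\R\Hone\bigl(\Omega\cap\partial^*\{u>s\}\setminus J_u\bigr)\,ds=|Du|(\Omega\setminus J_u)=0 .
\]
Consequently, for a.e.\ $\tau$, the function $w_\tau:=Q_{\Delta,\tau}(u)$ belongs to $BV(\Omega)$, and its jump set is contained in $J_u$ up to an $\Hone$-null set. By Fubini's theorem, for a.e.\ $\tau$ its traces on $J_u$ are $Q_{\Delta,\tau}(u^\pm)$ at $\Hone$-a.e.\ point. Jensen's inequality and \eqref{eq:quant} give
\[
\mathbb E\,\bigl|Q_{\Delta,\tau}(u^+)-Q_{\Delta,\tau}(u^-)\bigr|^q\le[u]^q .
\]
For some $\tau$, the function $w:=\min\{w_\tau,1\}$ therefore takes finitely many values and satisfies $R(w)\le R(u)$ and $\|w-u\|_\infty\le\Delta$. Letting $\Delta\to0$, we obtain $R''(u)\le R(u)$. Together with (ii), this proves (iii).
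\end{proof}

\section{The surface tension near $q=1$}\label{app:one}

\begin{proof}[Proof of Theorem~\ref{thm:tension}(iv)]
\emph{The lower bound.} Let $\alpha=\pm(-\nu_2,\nu_1)$, with the sign chosen so that $\alpha_1\nu_1^2+\alpha_2\nu_2^2=\sigma$. Put $\kappa=\sqrt\epsilon$ and
\[
g(s):=\theta\bigl(s\,\nu+\kappa\,s(1-s)\,\alpha\bigr),\qquad\ln\theta:=\epsilon+\epsilon\ln\frac{\kappa\sigma}\epsilon-8\kappa^2 .
\]
For $t\in[0,1]^3$ and $z=z(t)$, direct expansion gives
\[
G_g(t)/\theta=\nu\cdot z+\kappa(1-2t_0)\,\alpha\cdot z-\kappa\bigl(\alpha_1z_1^2+\alpha_2z_2^2\bigr).
\]
Suppose that $\ell:=|z|>0$, and let $d:=|z/\ell-\nu|$. Then
\[
\nu\cdot z=\ell(1-d^2/2),\qquad|\alpha\cdot z|\le\ell d,\qquad\alpha_1z_1^2+\alpha_2z_2^2\ge\ell^2(\sigma-2d).
\]
Since $\ell\le\sqrt2$, it follows that
\[
G_g(t)/\theta\le\ell\bigl(1-d^2/2+4\kappa d-\kappa\sigma\ell\bigr)\le\ell\exp\bigl(8\kappa^2-\kappa\sigma\ell\bigr).
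\]
The maximum of $\epsilon\ln\ell-\kappa\sigma\ell$ over $\ell>0$ is $-\epsilon-\epsilon\ln(\kappa\sigma/\epsilon)$. Our choice of $\theta$ therefore gives $G_g(t)\le\ell^{1-\epsilon}$. Thus $g$ is a calibration with flux $\theta\nu$, and Lemma~\ref{lem:flux} yields
\[
\ln\psi_q(\nu)\ge\ln\theta=\frac\epsilon2\ln\frac1\epsilon+\epsilon(\ln\sigma-7).
\]

\emph{The upper bound.} Let $V$ be the $C^2$ function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $V'(x)=30x^2(1-x)^2$ in between. Then $\sqrt{V'}$ is Lipschitz and $|V''|\le C\sqrt{V'}$. For $k\ge1$, put $u_p:=V(p\cdot\nu/k)$. This profile is admissible in \eqref{eq:cell}, and at most $(k+4)(T+2)$ of its stencils in $\D_T$ are nonconstant.

Fix $p$, and write $z=(\K u)_p$ and $w=\sqrt{V'(p\cdot\nu/k)}$. Taylor's formula gives
\[
z=\frac{w^2}k\,\nu+e,\qquad|e|\le\frac{C(w+1/k)}{k^2}.
\]
If $kw$ exceeds a sufficiently large absolute constant, then $|e|\le w^2/(2k)$, and
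\[
|z|-\nu\cdot z\le\frac{|e|^2}{|z|+\nu\cdot z}\le\frac{k|e|^2}{w^2}\le\frac C{k^3}.
\]
Otherwise $|z|\le C/k^3$, and the same estimate holds. The sum of $(\K u)_p$ over $\D_T$ telescopes along rows and columns. It differs from the sum for $\chi_\nu$ only in the $O(k)$ rows and columns that leave the disc near the transition strip, so by \eqref{eq:count} it equals $T\nu+O(k)$. Hence
\[
\sum_{p\in\D_T\cap\Z^2}|(\K u)_p|\le T\bigl(1+C/k^2\bigr)+O(k).
\]
We apply H\"older's inequality over the nonconstant stencils and let $T\to\infty$ to obtain
\[
\psi_q(\nu)\le(k+4)^\epsilon\bigl(1+C/k^2\bigr)^q .
\]
The choice $k=\epsilon^{-1/2}$ completes the proof.
\end{proof}

\end{document}
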